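\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RA}{\mathsf A}\newcommand{\RB}{\mathsf B}\newcommand{\RF}{\mathsf F}
\newcommand{\RG}{\mathsf G}\newcommand{\RK}{\mathsf K}\newcommand{\RL}{\mathsf L}
\newcommand{\RM}{\mathsf M}\newcommand{\RN}{\mathsf N}\newcommand{\RQ}{\mathsf Q}
\newcommand{\RS}{\mathsf S}\newcommand{\RU}{\mathsf U}\newcommand{\RW}{\mathsf W}
\newcommand{\RX}{\mathsf X}\newcommand{\RY}{\mathsf Y}\newcommand{\RZ}{\mathsf Z}
\newcommand{\Rf}{\mathsf f}\newcommand{\mcP}{\mathcal P}\newcommand{\E}{\mathbb E}

\title{Causal Secret Key Agreement from Growing Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiterminal secret key agreement when the users' observations grow in stages and a key is due at every stage. The discussion spent on one key may then spoil correlation that appears later. For finite-alphabet memoryless sources without helpers or wiretapper's side information, we ask what fraction of the current secrecy capacity the accumulated key can reach at all stages, in the worst case over sources and numbers of stages. The fraction is exactly $1/2$ for two users. For $m$ users it has order $1/(m\log m)$, and our bounds differ asymptotically by a factor of $2\ln 2$. The schemes need no knowledge of later stages, while the converses hold even if the whole distribution is known in advance. For hypergraphical sources the fraction has order $1/\log m$. For pairwise independent networks that grow by new edges, we find the entire rate region.
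\end{abstract}

\section{Introduction}

In the source model of \cite{CN}, each user $i$ in a set $V=\{1,\dots,m\}$ privately observes one component $\RZ_i$ of a discrete memoryless source $\RZ_V$. The users talk in public and then compute a common key, about which the discussion must reveal essentially nothing. For a partition $\mcP$ of $V$, write
\begin{equation}\label{eq:D}
D_{\mcP}(\RZ_V):=\sum_{C\in\mcP}H(\RZ_C)-H(\RZ_V).
\end{equation}
The largest key rate, called the \emph{secrecy capacity}, equals the \emph{multivariate mutual information (MMI)} \cite{CN,CZ,MMI}
\begin{equation}\label{eq:MMI}
I(\RZ_V):=\min_{\mcP:\,|\mcP|\ge2}\frac{D_{\mcP}(\RZ_V)}{|\mcP|-1}.
\end{equation}

Chan, Al-Bashabsheh and Zhou \cite{ISKA} asked how this capacity responds when the source changes. Their \emph{incremental} problem measures the gain from giving common randomness to some users. Their \emph{decremental} problem identifies common randomness that can be dropped at no loss. Decrements were later used to bound \cite{MCKZ}, and then to determine \cite{Chan19}, the discussion rate needed for hypergraphical sources. They were extended to local compression of general sources in \cite{Compressed}.

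The incremental problem compares two capacities, each attained by a protocol that starts afresh. Users who already drew a key from the old source cannot start afresh, because their discussion is on record. It may have exposed precisely the randomness that the increment would have made useful. We therefore ask:
\begin{quote}
\emph{If the source keeps growing, can the users keep their accumulated key within a fixed fraction of the current secrecy capacity?}
\end{quote}
We call this \emph{causal secret key agreement}, and we allow increments that are arbitrarily correlated with everything observed before. Reserving separate samples for each of $T$ stages guarantees the fraction $1/T$, which vanishes as the source keeps growing.

We show that a fraction depending only on $m$ can always be guaranteed. The best such fraction is $1/2$ for two users and has order $1/(m\log m)$ in general. The loss has two causes. The factor $\log m$ comes from changes in the partition that attains \eqref{eq:MMI}, and it is the only loss for hypergraphical sources. The factor $m$ comes from sources whose redundant randomness cannot be separated from their useful randomness.

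Two other lines of work are related. Several keys are drawn from repeated measurements in multiple-enrollment systems, as in \cite{KW}. In the online packing problem of \cite{CCZ}, each arriving edge must be assigned at once to one of a collection of spanning trees. Our users may postpone the use of any observation and may code arbitrarily, but they owe a key at every stage. We know of no earlier guarantee for arbitrary growing sources that is independent of the number of stages.

\section{Motivation}\label{sec:motivation}

Let $\RX_a,\RX_b,\RX_c$ be independent uniform bits, and start with
\[
\RZ_1=\RX_a,\qquad \RZ_2=(\RX_a,\RX_b),\qquad \RZ_3=\RX_b.
\]
The secrecy capacity is $1$ bit: user 2 announces $\RX_a\oplus\RX_b$, and the key is $\RX_a$. Now give users 1 and 3 two new common bits. The set $\{1,3\}$ is a critical edge in the sense of \cite{ISKA}, and the capacity rises to $2$ bits.

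If the first key has already been drawn, the increment is worthless. The key and the discussion together determine all that user 2 knows, so he cannot share a second, independent key. The users do better by spending only $2/3$ of their samples at first and the rest after the increment. Their accumulated key rates are then $2/3$ and $4/3$, which is $2/3$ of the capacity at both stages. By Theorem~\ref{thm:chain}, no scheme does better.

A second difficulty appears already with two users. Suppose
\[
\RZ_1=(\RX_a,\RX_b),\qquad \RZ_2=(\RX_a,\RX_c).
\]
A scheme that makes $\RZ_1$ common to both users may reveal $\RX_b$. This is harmless now, but it costs a key bit if user 2 observes $\RX_b$ later. Here the remedy is a decrement: drop $\RX_b$ and $\RX_c$ before talking. A general source has no such decomposition. To obtain a little key, someone may have to expose a large amount of private randomness, and any user's randomness may turn out to be the valuable one.

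\section{Problem formulation}

All random variables are finite-valued, and $\log$ has base $2$. Mutual information is written $I(\cdot\wedge\cdot)$. The conditional quantities $D_{\mcP}(\RZ_V|\RW)$ and $I(\RZ_V|\RW)$ are obtained by conditioning each entropy in \eqref{eq:D} and \eqref{eq:MMI} on $\RW$.

\begin{definition}
A \emph{growing source} is a sequence of jointly distributed vectors $\RZ_V^{(1)},\dots,\RZ_V^{(T)}$ in which each $\RZ_i^{(t-1)}$ is a function of $\RZ_i^{(t)}$. Its capacity at stage $t$ is $I_t:=I(\RZ_V^{(t)})$.
\end{definition}

The whole sequence is sampled $n$ times independently. At stage $t$, the \emph{view} $\RY_i^{(t)}$ of user $i$ consists of the $n$ samples of $\RZ_i^{(t)}$ and his independent private randomness. The users hold an interactive public discussion $\RF_t$ of unlimited rate, each message being a function of the speaker's current view and all earlier messages. Each user then computes a key from his view and the discussion so far. Let $\RK_t\in K_t$ be the key of user 1.

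\begin{definition}
The rates $\gamma_1,\dots,\gamma_T$ are \emph{achievable} if there are schemes for which, as $n\to\infty$,
\begin{enumerate}
\item $\frac1n\log|K_t|\to\gamma_t$ for every $t$;
\item with probability tending to $1$, all users obtain $\RK_t$ at every stage $t$;
\item the law of $(\RK_1,\dots,\RK_T,\RF_1,\dots,\RF_T)$ approaches, in total variation, one in which the keys are jointly uniform and independent of the discussion.
\end{enumerate}
They have \emph{ratio} $\alpha\in[0,1]$ if
\begin{equation}\label{eq:ratio}
\gamma_1+\dots+\gamma_t\ge\alpha I_t\qquad\text{for all }t.
\end{equation}
\end{definition}

The first $t$ keys together form a secret key for $\RZ_V^{(t)}$, so $\gamma_1+\dots+\gamma_t\le I_t$.

\begin{definition}
The \emph{causal ratio} $\alpha_m$ is the supremum of all $\alpha$ such that every growing source with $m$ users has achievable rates of ratio $\alpha$. A ratio $\alpha$ is attained \emph{online} if, for every $\eta>0$, one can achieve $\gamma_1+\dots+\gamma_t\ge\alpha I_t-t\eta$ for all $t$ by schemes whose $t$-th stage is designed without knowing $T$ or the distribution of later stages.
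\end{definition}

\section{Main results}

\begin{theorem}\label{thm:two}
The causal ratio for two users is $\alpha_2=1/2$, and it is attained online.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:scripts} and~\ref{app:two}.
\end{proof}

The optimal scheme lets each user do all the talking on half of the samples. For more users, define
\begin{equation}\label{eq:beta}
\beta_m:=\sup_{\Lambda>m}\frac{\Lambda-m}{(\Lambda-1)\ln\Lambda}.
\end{equation}
The choice $\Lambda=2m-1$ gives $\beta_m\ge1/(2\ln(2m-1))$. The choice $\Lambda=m\ln m$ shows that $\beta_m=(1-o(1))/\ln m$.

\begin{theorem}\label{thm:main}
For every $m\ge3$,
\begin{equation}\label{eq:main}
\frac{\beta_m}{m}\le\alpha_m\le\frac{2}{(m-1)\lceil\log m\rceil},
\end{equation}
and every ratio below $\beta_m/m$ is attained online. In particular,
\[
\frac{1-o(1)}{m\ln m}\le\alpha_m\le\frac{2\ln2+o(1)}{m\ln m}.
\]
\end{theorem}
\begin{proof}
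See Appendix~\ref{app:ach} for the lower bound and Appendix~\ref{app:many} for the upper bound.
\end{proof}

The scheme splits the samples into $m$ parts. On part $j$, the other users say just enough to keep user $j$ omniscient. Taken together, the $m$ conditional sources retain the MMI of one original source. Unlike the original, they admit a decrement in which a key of rate $\lambda$ touches only $(m-1)\lambda$ bits of entropy. This damage becomes negligible once the capacity has grown by a factor somewhat larger than $m$, and the same samples can then be used again.

The converse gives users long private strings and repeatedly reveals short random functions of them. Such a function can be turned into key only if the strings on one side of a cut have been exposed. We show that every protocol, however it codes across samples, passes through a period in which it behaves as if each string were either exposed or hidden. During that period, keeping several strings of a sample hidden is no better than keeping one.

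The factor $m$ disappears for the sources to which the decrements of \cite{ISKA} apply directly. A growing source is \emph{hypergraphical} if there are independent edge variables such that each $\RZ_i^{(t)}$ is a subset of them, the subset increasing with $t$.

\begin{theorem}\label{thm:hyper}
When restricted to hypergraphical growing sources with $m\ge2$ users, the causal ratio lies between $\beta_m$ and $2/(\lceil\log m\rceil+1)$. Every ratio below $\beta_m$ is attained online.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:basic} and~\ref{app:centered}.
\end{proof}

\section{Rate regions for independent increments}

Suppose that $\RZ_i^{(t)}=(\RX_i^{(1)},\dots,\RX_i^{(t)})$, where the vectors $\RX_V^{(1)},\dots,\RX_V^{(T)}$ are independent. The increments of \cite{ISKA} are of this kind. Recall that a \emph{pairwise independent network (PIN)} is given by a multigraph whose edges carry independent uniform bits, each observed by its two endpoints \cite{PIN}.

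\begin{theorem}\label{thm:chain}
With independent increments, achievable rates satisfy
\begin{equation}\label{eq:chain}
\sum_{t=1}^T(|\mcP_t|-1)\gamma_t\le\sum_{t=1}^TD_{\mcP_t}(\RX_V^{(t)})
\end{equation}
for all partitions $\mcP_1,\dots,\mcP_T$ of $V$ such that each refines or equals the next, with $\{V\}$ allowed. If every increment is a PIN, then all non-negative rates satisfying these inequalities are achievable.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

For the first example of Section~\ref{sec:motivation}, take the singletons for $\mcP_1$ and $\{\{1,3\},\{2\}\}$ for $\mcP_2$. Then $2\gamma_1+\gamma_2\le2$, so the ratio is at most $2/3$.

By \cite{ISKA}, common randomness on a set $S$ raises the capacity if and only if $S$ meets at least two blocks of every optimal partition. Much more is needed once the old capacity has been used.

\begin{corollary}
Suppose that $\gamma_1=I_1$ and that stage 2 only adds independent common randomness to a set $S$. If $S$ misses a block of some partition attaining $I_1$, then $\gamma_2=0$.
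\end{corollary}
\begin{proof}
Use that partition as $\mcP_1$ in \eqref{eq:chain}, and merge its blocks that meet $S$ to obtain $\mcP_2$.
\end{proof}

\section{Conclusion}

Users of a growing memoryless source can always keep a fraction of the secrecy capacity that depends only on their number. The best fraction is $1/2$ for two users and has order $1/(m\log m)$ for $m$ users. Advance knowledge of the distribution improves neither statement.

We have not closed the factor $2\ln2$ in Theorem~\ref{thm:main}. The converses of Theorems~\ref{thm:two} and~\ref{thm:main} also use correlated increments, many stages and large alphabets. If an arbitrary initial source receives only independent common randomness, our results place the ratio between $\beta_m/m$ and $2/(\lceil\log m\rceil+1)$, and its order remains open.

\appendices

\section{Proofs of basic properties}\label{app:basic}

The following facts are immediate from \eqref{eq:D}. In them, $C_0$ is a block of $\mcP$.
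\begin{itemize}
\item[(D1)] Merging blocks does not increase $D_{\mcP}(\RY_V|\RL)$.
\item[(D2)] If $\RM$ is a function of $(\RY_{C_0},\RL)$, then
$D_{\mcP}(\RY_V|\RL)-D_{\mcP}(\RY_V|\RL,\RM)=\sum_{C\ne C_0}I(\RM\wedge\RY_C|\RL)$.
\item[(D3)] Giving a variable $\RA$ to some users in $C_0$ increases $D_{\mcP}(\RY_V|\RL)$ by $I(\RA\wedge\RY_{V\setminus C_0}|\RY_{C_0},\RL)$.
\end{itemize}

Consider schemes that achieve $\gamma_1,\dots,\gamma_T$, and let $\RL_t:=(\RF_1,\RK_1,\dots,\RF_t,\RK_t)$. We regard each key as one more message of user 1. Repeated use of (D2) gives
\begin{equation}\label{eq:mono}
D_{\mcP}(\RY_V^{(t)}|\RL_t)\le nD_{\mcP}(\RZ_V^{(t)}).
\end{equation}
Secrecy and Fano's inequality give $I(\RK_t\wedge\RY_i^{(t)}|\RL_{t-1},\RF_t)\ge n\gamma_t-o(n)$ for every $i$. Hence, by (D2),
\begin{equation}\label{eq:drop}
(|\mcP|-1)n\gamma_t\le D_{\mcP}(\RY_V^{(t)}|\RL_{t-1})-D_{\mcP}(\RY_V^{(t)}|\RL_t)+o(n).
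\end{equation}
This is the converse argument of \cite{CN}, with the final dependence retained.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
By independence and (D1),
\[
D_{\mcP_t}(\RY_V^{(t)}|\RL_{t-1})\le D_{\mcP_{t-1}}(\RY_V^{(t-1)}|\RL_{t-1})+nD_{\mcP_t}(\RX_V^{(t)}),
\]
where the first term on the right is absent for $t=1$. Summing \eqref{eq:drop} over $t$ proves \eqref{eq:chain}.

For PINs, let $E_t$ contain $n$ copies of each edge present at stage $t$. A spanning tree yields one perfectly secret bit using only its own edges \cite{PIN}. It therefore suffices to find disjoint spanning trees, $k_t:=\lfloor n\gamma_t\rfloor$ of them inside $E_t$ for each $t$. For $A\subseteq E_T$, let $\mcP_t$ be the partition into components of $(V,A\cap E_t)$. The matroid union theorem \cite[Ch.~42]{Schrijver} says that the trees exist if and only if
\[
|E_T\setminus A|\ge\sum_tk_t(|\mcP_t|-1)\qquad\text{for all }A\subseteq E_T.
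\]
These partitions become coarser with $t$. An edge that arrives at stage $t$ and crosses $\mcP_t$ is not in $A$, and there are $nD_{\mcP_t}(\RX_V^{(t)})$ such edges. So \eqref{eq:chain} implies the condition.
\end{proof}

The next construction is the source of the logarithmic loss. Let $J\subsetneq V$ have size $k=2^\kappa$. Let $\mcP_0$ consist of $V\setminus J$ and the singletons of $J$. For $1\le u\le\kappa$, obtain $\mcP_u$ from $\mcP_{u-1}$ by merging the blocks inside $J$ in pairs. For a positive integer $\delta$, call the stages $t,\dots,t+\kappa$ a \emph{$(J,\delta)$-merging sequence} if
\begin{itemize}
\item at stage $t+u$, the users of each block of $\mcP_u$ receive a fresh uniform common string of $mk\delta$ bits, and nothing else is added when $u\ge1$;
\item $I(\RZ_B^{(t)}\wedge\RZ_{V\setminus B}^{(t)})\ge|B|\delta$ for all $B\subseteq J$.
\end{itemize}

\begin{lemma}\label{lem:merge}
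For a $(J,\delta)$-merging sequence and schemes of ratio $\alpha$, with $I_0:=0$,
\[
n\Big[\alpha\delta k\Big(1+\frac\kappa2\Big)-kI_{t-1}\Big]\le D_{\mcP_0}(\RY_V^{(t)}|\RL_{t-1})-I(\RY_J^{(t+\kappa)}\wedge\RY_{V\setminus J}^{(t+\kappa)}|\RL_{t+\kappa})+o(n).
\]
\end{lemma}
\begin{proof}
We first show that $I_{t+u}\ge2^u\delta$. If $\mcP$ splits a block of $\mcP_u$, the string of that block gives $D_{\mcP}\ge mk\delta$. Otherwise, let $B$ be the union of the blocks of $\mcP$ that lie inside $J$. By (D1), $D_{\mcP}\ge|B|\delta\ge(|\mcP|-1)2^u\delta$.

Now apply \eqref{eq:drop} to $\mcP_u$ at stage $t+u$ and add. By (D1) and (D3), the right sides sum to at most the right side of the lemma. Put $\Gamma_u:=\gamma_1+\dots+\gamma_{t+u}$. The left sides sum to $n$ times
\[
\sum_{u=0}^\kappa k2^{-u}\gamma_{t+u}=\sum_{u=0}^{\kappa-1}k2^{-u-1}\Gamma_u+\Gamma_\kappa-k\Gamma_{-1}.
\]
Finally, use $\Gamma_u\ge\alpha2^u\delta$ for $u\ge0$ and $\Gamma_{-1}\le I_{t-1}$.
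\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:hyper}]
Take $\kappa=\lceil\log m\rceil-1$, so that $k<m$. At stage 1, let each user in $J$ share an independent bit with a fixed user outside $J$, and start a $(J,1)$-merging sequence. Since $D_{\mcP_0}(\RZ_V^{(1)})=k$, Lemma~\ref{lem:merge} gives $\alpha(1+\kappa/2)\le1$.
\end{proof}

\section{Proofs of achievability}\label{app:ach}

\subsection{Scripts}\label{app:scripts}

A \emph{script} is a finite list of variables $\RM_1,\RM_2,\dots$, called messages. Message $r$ has a stage $t(r)$, non-decreasing in $r$, and a speaker. It is a function of the speaker's observation at that stage and of $\RM^{r-1}:=(\RM_1,\dots,\RM_{r-1})$. We assign it a \emph{gain} $g_r$ with
\[
0\le g_r\le\min_{i\in V}I(\RM_r\wedge\RZ_i^{(t(r))}|\RM^{r-1}).
\]

\begin{lemma}\label{lem:script}
Given a script and $\eta>0$, there is a scheme in which all users learn the samples of each message in turn, and $\gamma_t\ge\sum_{r:t(r)=t}g_r-6\eta$. Stage $t$ of the scheme depends only on the script up to stage $t$. Secrecy is preserved if further hashes of the source, of total rate at most $2\eta$, are made public.
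\end{lemma}
\begin{proof}
A hash here is the value of a uniformly random function that is chosen afresh and announced. We use two standard facts \cite{CK,DORS}. A hash of an i.i.d.\ sequence at a rate above its conditional entropy allows decoding from the side information (Slepian--Wolf). A hash at a rate below the conditional entropy is asymptotically uniform given the side information and the function (leftover hashing). The second fact also holds without the i.i.d.\ assumption if entropy is replaced by average min-entropy.

Put $\eta_r=2^{-r}\eta$ and $H_r=H(\RM_r|\RM^{r-1})$. The speaker hashes the samples of $\RM_r$ at rate $(H_r-\eta_r)^+$. He withholds a part of rate $(g_r-\eta_r)^+$ and broadcasts the rest. He also broadcasts a second hash of rate $2\eta_r$. The broadcast rate exceeds $H_r-g_r$, so everyone decodes $\RM_r$ and learns the withheld part. Decoding errors have vanishing probability and can be ignored in total variation.

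By leftover hashing and induction on $r$, the first hashes are jointly asymptotically uniform. So the withheld parts are asymptotically uniform and independent of the broadcast parts. The second hashes and any further public hashes have total rate at most $4\eta$, and they lower the average min-entropy rate by at most this amount. Let $\RK_t$ be a hash of the bits withheld at stage $t$, shorter than they are by $5\eta n$ bits, or empty if this is impossible. It is asymptotically uniform given the whole discussion and the bits withheld at all other stages. Applying this to each $t$ proves joint secrecy.
\end{proof}

We also allow messages defined on blocks of samples, each block length being a multiple of the previous one. Earlier messages are then repeated on the sub-blocks, and \emph{entropies, gains and rates are normalized per sample}. The lemma is unaffected, since each message is hashed over all its blocks and only a bounded number of samples is left over.

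\begin{proof}[Proof of achievability in Theorem~\ref{thm:two}]
Use blocks of two samples, and let $\RZ_V^{(0)}$ be constant. At stage $t$, user 1 says $\RZ_1^{(t)}$ of the first sample, and user 2 says $\RZ_2^{(t)}$ of the second. The gain per block is
\[
I(\RZ_1^{(t)}\wedge\RZ_2^{(t)}|\RZ_1^{(t-1)})+I(\RZ_1^{(t)}\wedge\RZ_2^{(t)}|\RZ_2^{(t-1)})\ge I_t-I_{t-1}.
\]
Indeed, replacing $\RZ_1^{(t)}$ by $\RZ_1^{(t-1)}$ in the second term gives equality by the chain rule. This is the conservation law for directed information \cite{Massey}. Sum over the stages and apply Lemma~\ref{lem:script}.
\end{proof}

\subsection{Centered sources}\label{app:centered}

Call $(\RZ_V,\RW)$ \emph{centered} if $\RZ_i=(\RZ_{ij}\mid j\in V)$ and $\RW=(\RW_j\mid j\in V)$, where the components $(\RZ_{1j},\dots,\RZ_{mj},\RW_j)$ are independent over $j$ and each $\RZ_{ij}$ is a function of $\RZ_{jj}$. Thus user $j$ is omniscient in component $j$. With $h_j(C):=H((\RZ_{ij})_{i\in C}|\RW_j)$, we have
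\begin{equation}\label{eq:centered}
D_{\mcP}(\RZ_V|\RW)=\sum_{C\in\mcP}\sum_{j\notin C}h_j(C).
\end{equation}

The next lemma extends to centered sources the removal of excess edges in \cite{ISKA} and \cite[Theorem~3]{MCKZ}.

\begin{lemma}\label{lem:decrement}
Let $(\RZ_V,\RW)$ be centered, $0<\lambda\le I(\RZ_V|\RW)$ and $\xi>0$. On sufficiently long blocks there are functions $\RZ_i'$ of $\RZ_i$ such that, per sample,
\[
H(\RZ_V')\le(m-1)\lambda\qquad\text{and}\qquad I(\RZ_V'|\RW)\ge\lambda-\xi.
\]
\end{lemma}
\begin{proof}
For rates $x_{ij}\ge0$, $i\ne j$, and sets $C\not\ni j$, put $x_j(C)=\sum_{i\in C}x_{ij}$ and
\begin{equation}\label{eq:conv}
h_j^x(C):=\min_{B\subseteq C}\big[h_j(B)+x_j(C\setminus B)\big].
\end{equation}
This convolution is monotone and submodular \cite{Matus}. Hence $d^x(C):=\sum_{j\notin C}h_j^x(C)$ is submodular. Choose $x$ with the least sum subject to
\begin{equation}\label{eq:feasible}
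\sum_{C\in\mcP}d^x(C)\ge\lambda(|\mcP|-1)\qquad\text{for all partitions }\mcP.
\end{equation}
Large $x$ is feasible by \eqref{eq:centered}. The tight partitions, which include $\{V\}$, are the minimizers of $\sum_{C\in\mcP}(d^x(C)-\lambda)$. For a submodular function, one such minimizer $\mcP^*$ refines all the others \cite{Narayanan}.

Let $C\in\mcP^*$. If $i,j\in C$, then $x_{ij}$ appears in no tight constraint, so $x_{ij}=0$. If $j\notin C$, we claim that $h_j^x(C)=x_j(C)$. Suppose not. The submodular function $\phi=h_j-x_j$ then has a negative minimum over the subsets of $C$. Let $B_0$ be its smallest minimizer, and pick $i\in B_0$ with $x_{ij}>0$. If $C\subseteq C'\not\ni j$ and $B$ minimizes $\phi$ over the subsets of $C'$, then
\[
\phi(B_0\cap B)\le\phi(B_0)+\phi(B)-\phi(B_0\cup B)\le\phi(B_0),
\]
so $B_0\subseteq B$. Thus $x_{ij}$ occurs in no minimizing term of $h_j^x(C')$. It can be lowered slightly without violating \eqref{eq:feasible}, a contradiction. It follows that
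\[
\sum_{i\ne j}x_{ij}=\sum_{C\in\mcP^*}d^x(C)=\lambda(|\mcP^*|-1)\le(m-1)\lambda.
\]

On a block of length $b$, map each $\RZ_{ij}$, $i\ne j$, to $\lfloor bx_{ij}\rfloor$ bits by an independent random function. Fix $C\not\ni j$ and a realization $(z_C,w)$ of component $j$. Classify other realizations by the set $B$ of users on which they agree with $z_C$. This shows that the conditional probability of the images of $z_C$, averaged over the functions, is at most
\[
\sum_{B\subseteq C}P(z_B|w)\,2^{m-bx_j(C\setminus B)}.
\]
By Jensen's inequality and the law of large numbers, the conditional entropy of the images is on average at least $bh_j^x(C)-o(b)$. By \eqref{eq:conv}, it never exceeds $bh_j^x(C)$. So one choice of functions attains $bh_j^x(C)-o(b)$ for all $C$ and $j$.

Let $\RZ_i'$ consist of the images of user $i$'s own variables and all images in component $i$. The new source is centered, and \eqref{eq:centered} and \eqref{eq:feasible} complete the proof.
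\end{proof}

\begin{lemma}\label{lem:rotate}
Let a script of zero gain be given, and let $\RW^{(t)}$ denote its messages up to stage $t$. Suppose that each $(\RZ_V^{(t)},\RW^{(t)})$ is centered. For $0<\beta<\beta_m$ and $\eta>0$, messages can be added online at the end of each stage so that the total gain up to stage $t$ is at least $\beta I(\RZ_V^{(t)}|\RW^{(t)})-2\eta$.
\end{lemma}
\begin{proof}
We first express the omniscience scheme as a script. By \cite{CN,CZ}, for any source $\RZ_V'$ and any $\RG$ known to all users, messages of rate arbitrarily close to $H(\RZ_V'|\RG)-I(\RZ_V'|\RG)$ let everyone recover $\RZ_V'$ on long blocks with small error. Give these messages gain zero, and then let user 1 say his estimate of $\RZ_V'$. By Fano's inequality, this last message can be given a gain arbitrarily close to $I(\RZ_V'|\RG)$. All these messages are functions of $(\RZ_V',\RG)$.

Since $q(\Lambda^{1/q}-1)\to\ln\Lambda$, we can choose $\Lambda>m$ and an integer $q$ so that, with $\rho=\Lambda^{1/q}$,
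\[
\frac{\Lambda-m}{(\Lambda-1)q(\rho-1)}\ge\beta.
\]
Split the samples into $q$ equal groups, and define the levels $\lambda_s=\eta\rho^s$ for $s\ge0$. Serve the levels in increasing order, level $s$ at the first stage where $I(\RZ_V^{(t)}|\RW^{(t)})\ge\lambda_s$. To serve it, apply Lemma~\ref{lem:decrement} with $\lambda=\lambda_s$ in group $s\bmod q$. Then run the omniscience script on the resulting $\RZ_V'$, with $\RG$ being all earlier messages of that group.

Given $\RW^{(t)}$, these earlier messages are functions of the reduced sources of levels $s-q,s-2q,\dots$. Hence
\[
H(\RG|\RW^{(t)})\le\frac{(m-1)\lambda_s}{\Lambda-1}.
\]
By \eqref{eq:D}, conditioning on $\RG$ lowers $D_{\mcP}(\RZ_V'|\RW^{(t)})$ by at most $(|\mcP|-1)H(\RG|\RW^{(t)})$. So level $s$ can be given gain at least $\lambda_s\frac{\Lambda-m}{\Lambda-1}-2^{-s-1}\eta$ per sample of its group. The levels served by stage $t$ sum to at least $(I(\RZ_V^{(t)}|\RW^{(t)})-\eta)/(\rho-1)$. The groups are independent, so their gains add. Dividing by $q$ and using $\beta\le1$ gives the claim.
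\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hyper}]
Assign each edge variable to one of the first users to observe it. The source is then centered at every stage, with constant $\RW$. Apply Lemmas~\ref{lem:rotate} and~\ref{lem:script}.
\end{proof}

\subsection{Arbitrary sources}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
List the variables $\RZ_i^{(t)}$ in order of stage as $\RA_1,\RA_2,\dots$, and put $\eta_r=2^{-r}\eta$. By Slepian--Wolf coding, on long blocks the observer of $\RA_r$ can compute an \emph{innovation} $\nu_r(\RA_r)$ such that
\[
H(\nu_r(\RA_r))\le H(\RA_r|\RA^{r-1})+\eta_r,\qquad H(\RA_r|\nu_r(\RA_r),\RA^{r-1})\le\eta_r.
\]

Split the samples into $m$ equal parts. On part $j$, every user other than $j$ says his innovations as they become available, with gain zero. Decoding a message of gain zero in Lemma~\ref{lem:script} requires no private observation. The speaker also publishes a hash of $\RA_r$ of rate $2\eta_r$, as that lemma permits. By induction on $r$, user $j$ then recovers all current observations on part $j$, with vanishing error probability. We may therefore write the rest of each stage's script for the source $\hat\RZ_V$ in which he is given these observations. This source is centered, with the parts as components and the innovations said so far as $\RW$. One sample of it uses $m$ original samples.

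Fix a stage $t$ and omit it from the notation. Let $\RN_j$ collect the innovations of user $j$ so far, computed on one copy of the source, and put $\RW_j=\RN_{V\setminus\{j\}}$. By the chain rule,
\begin{equation}\label{eq:innov}
\sum_jH(\RN_j)\le H(\RZ_V)+\eta,\qquad H(\RZ_V|\RN_V)\le\eta.
\end{equation}
In particular, $I(\RN_j\wedge\RW_j)\le2\eta$. For any sets $C$ and $B\not\ni j$, it follows that
\[
I(\RZ_C\wedge\RN_j|\RN_B)\le I(\RZ_C,\RW_j\wedge\RN_j)\le H(\RZ_C|\RW_j)+2\eta.
\]
For non-empty $C$, expand $I(\RZ_C\wedge\RN_V)$ by the chain rule, starting with $\RN_C$. This gives
\[
H(\RZ_C)\le\sum_{j\in C}H(\RN_j)+\sum_{j\notin C}H(\RZ_C|\RW_j)+(2m-1)\eta.
\]
Sum over the blocks of a partition, and use \eqref{eq:centered} and \eqref{eq:innov}:
\[
D_{\mcP}(\hat\RZ_V|\RW)\ge D_{\mcP}(\RZ_V)-\big(1+(2m-1)|\mcP|\big)\eta.
\]
Thus $I(\hat\RZ_V|\RW)\ge I_t-4m\eta$. Lemmas~\ref{lem:rotate} and~\ref{lem:script} now give $\gamma_1+\dots+\gamma_t\ge\beta I_t/m-O(t\eta)$ for any $\beta<\beta_m$. No step uses a later stage, and $\eta$ is arbitrary.
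\end{proof}

\section{Proof of the converse in Theorem~\ref{thm:two}}\label{app:two}

In both remaining converses we use the following fact. If $\RX$ is uniform on $d$ bits and $\Rf$ is an independent, uniformly random function from $d$ bits to $\delta\le d$ bits, then the collision probability gives
\begin{equation}\label{eq:extract}
H(\Rf(\RX)|\Rf)\ge-\log(2^{-\delta}+2^{-d})\ge\delta-1.
\end{equation}

\emph{The source.} Fix an integer $p$, let $\theta$ be a large integer, and put $d=r=\theta^p$. Here $o(1)$ refers to $\theta\to\infty$ with $p$ fixed. For $t\le p$ and $\delta=\theta^t$, choose
\[
h_t:\{0,1\}^{r\delta}\times\{0,1\}^d\to\{0,1\}^\delta
\]
with two properties:
\begin{itemize}
\item[(a)] $H(h_t(\RS,\RX)|\RS)\ge\delta-2$ for independent uniform $\RS$ and $\RX$;
\item[(b)] at most $4rd$ seeds $s$ give $h_t(s,\cdot)$ any prescribed values at any $r$ distinct points.
\end{itemize}
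A random table satisfies (a) with probability at least $1/2$, by \eqref{eq:extract} and Markov's inequality. Each count in (b) is binomial with mean $1$, so (b) fails with probability at most $2^{2rd}/(4rd)!<1/2$. Hence $h_t$ exists. By (b), at most $4rd\,2^{(r-N)\delta}$ seeds give prescribed values at $N\le r$ distinct points.

The source has $2p$ stages. User 2 observes a uniform $d$-bit string $\RX$ from the start. At stage $t\le p$, user 1 receives a fresh uniform seed $\RS_t$ and the value $\Delta_t=h_t(\RS_t,\RX)$. At stage $p+t$, user 2 receives $\RS_t$. By (a) and (D3), $I_t=(1+o(1))\theta^t$ for all $t\le2p$. Rates of ratio $\alpha$ therefore satisfy
\begin{equation}\label{eq:need}
\gamma_t\ge\alpha I_t-I_{t-1}=(\alpha-o(1))\theta^t.
\end{equation}

Take $n$ so large that the error terms in \eqref{eq:drop} are at most $n$. From now on, $\RX$, $\RS_t$ and $\Delta_t$ denote all $n$ samples, which are indexed by $\ell$. Put $\tau=1/(r\theta)$ and
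\[
R_t=I(\RY_1^{(t)}\wedge\RY_2^{(t)}|\RL_t),\qquad
a_t=\frac{H(\RS_t|\RL_t)}{nr\theta^t},\qquad
w_t=\frac1n\sum_\ell\Pr\big[P(\RX_\ell|\RY_1^{(t)},\RL_t)\le\tau\big].
\]
Thus $a_t$ measures how much of the seed is hidden, and $w_t$ is the fraction of samples of $\RX$ that user 1 cannot guess. We define $w_0$ without conditioning. By \eqref{eq:mono}, $R_{t-1}=o(1)\,n\theta^t$.

\emph{Dependence before stage $t\le p$.} Let $\delta=\theta^t$. By (D3), the increment raises the mutual information by at most $H(\Delta_t|\RS_t,\RY_1^{(t-1)},\RL_{t-1})$. To describe $\Delta_{t\ell}$, first say whether the conditional probability of $\RX_\ell$ exceeds $\tau$. If it does, describe $\RX_\ell$ with $\log(1/\tau)=o(\delta)$ bits, and otherwise use $\delta$ bits. Hence
\begin{equation}\label{eq:twobefore}
I(\RY_1^{(t)}\wedge\RY_2^{(t)}|\RL_{t-1})\le n\delta\,(w_{t-1}+o(1)).
\end{equation}

\emph{Dependence after stage $t\le p$.} Let $\bar\RX$ consist of $r$ conditionally independent copies of $\RX$ given $(\RY_1^{(t)},\RL_t)$. Let $\RN_\ell$ be the number of distinct values they take in sample $\ell$. A value of conditional probability at most $\tau$ is repeated by another copy with probability at most $r\tau=1/\theta$. So $\sum_\ell\E\RN_\ell\ge nr(w_t-1/\theta)$. The function $h_t(\RS_{t\ell},\cdot)$ equals $\Delta_{t\ell}$ at all these values. Therefore, by (b),
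\[
H(\RS_t|\bar\RX)\le\sum_\ell\big[\delta+\log(4rd)+(r-\E\RN_\ell)\delta\big]\le nr\delta\,(1-w_t+o(1)).
\]
Conditional independence gives $rR_t\ge I(\RY_1^{(t)}\wedge\bar\RX|\RL_t)\ge H(\RS_t|\RL_t)-H(\RS_t|\bar\RX)$. Thus
\begin{equation}\label{eq:twoafter}
R_t\ge n\delta\,(a_t+w_t-1-o(1)).
\end{equation}

Combining \eqref{eq:drop} with \eqref{eq:need}--\eqref{eq:twoafter} gives
\[
\alpha\le w_{t-1}-w_t+1-a_t+o(1).
\]
At stage $p+t$, the increment raises the mutual information by at most $H(\RS_t|\RL_t)=na_t\theta^{p+t}$. So \eqref{eq:drop} and \eqref{eq:need} also give $\alpha\le a_t+o(1)$. Add the two inequalities and sum over $t\le p$ to get $2\alpha p\le p+1+o(1)$. Letting $\theta\to\infty$ and then $p\to\infty$ proves $\alpha_2\le1/2$.\qed

\section{Proof of the converse in Theorem~\ref{thm:main}}\label{app:many}

The proof adapts three known devices: fixing coordinates to simplify side information \cite{Unruh}, choosing a stable range of scales as in the strong regularity lemma \cite{AFKS}, and building complete bipartite graphs from conditionally independent copies \cite{Szegedy}. Let $\theta$ be a large integer. The constants in $O(\cdot)$ depend only on $m$.

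\subsection{The source}

Put $V'=V\setminus\{m\}$, $\kappa=\lceil\log m\rceil-2$ and $k=2^\kappa$, so that $1\le k\le(m-1)/2$. The stages are grouped as follows.
\begin{itemize}
\item An \emph{epoch} has $\kappa+1$ stages and is labeled by a set $J\subseteq V'$ of size $k$.
\item A \emph{batch} has one epoch for each such $J$, and hence at least two epochs.
\item There are $\theta$ \emph{windows}. A window that is followed by $N$ epochs consists of $m\theta^{N+2}+1$ batches. This defines the windows from last to first.
\end{itemize}
Number the epochs $1,\dots,S$ and put $d=\theta^S$. From the start, the users $i\in V'$ observe independent uniform $d$-bit strings $\RX_i$.

Consider epoch $s$ with label $J$, and put $\delta=\theta^s$ and $E=V'\setminus J$. At its first stage, for each $j\in J$, user $m$ receives a fresh uniformly random function $\Rf_j$ with $\delta$-bit output, together with the value
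\[
\Delta_j=\Rf_j(\RX_E,\RX_j).
\]
The functions belong to the source, so they are drawn independently in every sample. For $B\subseteq J$, \eqref{eq:extract} gives
\[
I(\RZ_B\wedge\RZ_{V\setminus B})\ge H(\Delta_B|\Rf_J,\RX_E)\ge|B|(\delta-1).
\]
We add the common strings that make the epoch a $(J,\delta-1)$-merging sequence.

The functions alone create no dependence, and everything else added in epoch $s$ has $O(\theta^s)$ bits. Hence, up to the end of epoch $s$,
\begin{equation}\label{eq:scale}
D_{\mcP}(\RZ_V)=O(\theta^s)\qquad\text{for all }\mcP.
\end{equation}

Fix schemes of ratio $\alpha$, and take $n$ so large that the error term of Lemma~\ref{lem:merge} is at most $n$ in every epoch. From now on, the variables denote all $n$ samples. Write $\RX=(\RX_{i\ell}\mid i\in V',\ \ell\le n)$, and let $\RL^s$ be the value of $\RL_t$ at the end of epoch $s$, with $\RL^0$ constant.

\subsection{A stable batch}

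A \emph{mask} is a random subset $\RQ$ of $V'\times\{1,\dots,n\}$, defined on any extension of the probability space. Put
\[
\psi_s:=\sup\big\{\E|\RQ| : H(\RQ,\RX_{\RQ}|\RL^s)\le\theta^sn\big\}.
\]
This counts the strings that could be revealed cheaply after epoch $s$. It is non-decreasing in $s$ and lies in $[0,mn]$. So there is a window across which it grows by at most $mn/\theta$. Let $e$ be the last epoch of this window.

The window has $m\theta^{S-e+2}$ batches before its last one, and $H(\RX)\le m\theta^Sn$. By the chain rule, one of these batches, with epochs $s_0+1,\dots,s_1$, satisfies
\begin{equation}\label{eq:quiet}
I(\RX\wedge\RL^{s_1}|\RL)\le\theta^{e-2}n,\qquad\text{where }\RL:=\RL^{s_0}\text{ and }s_1\le e-2.
\end{equation}
Choose a mask $\RQ$ with
\begin{equation}\label{eq:mask}
H(\RQ,\RX_{\RQ}|\RL)\le\theta^{s_0}n,\qquad\E|\RQ|\ge\psi_{s_0}-n/\theta.
\end{equation}
Then every mask $\RQ'$ satisfies
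\begin{equation}\label{eq:stable}
H(\RQ',\RX_{\RQ'}|\RL)\le\tfrac12\theta^en\quad\Longrightarrow\quad\E|\RQ'\setminus\RQ|=O(n/\theta),
\end{equation}
because $\RQ\cup\RQ'$ is admissible in the definition of $\psi_e$.

Let $\RU_\ell:=\{i\in V':(i,\ell)\notin\RQ\}$, the set of users whose string in sample $\ell$ is regarded as hidden. The same sets serve for every epoch of the batch.

\begin{lemma}\label{lem:epoch}
For sufficiently large $\theta$ and every $J\subseteq V'$ of size $k$,
\[
\alpha k\Big(1+\frac\kappa2\Big)\le\frac1n\sum_\ell\E\big[\,|\RU_\ell|\,\mathbf 1\{\RU_\ell\subseteq J\}\big]+O(1/\theta).
\]
\end{lemma}

The lemma implies the converse. Put $\pi=k/(m-1)\le1/2$. A fixed set of size $u$ lies in a uniformly random $J$ with probability at most $\pi^u$, and $u\pi^u\le\pi$ for every integer $u\ge0$. Averaging over $J$ therefore gives
\[
\alpha k\Big(1+\frac\kappa2\Big)\le\frac{k}{m-1}+O(1/\theta).
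\]
Letting $\theta\to\infty$ yields the upper bound in \eqref{eq:main}.

\subsection{Proof of Lemma~\ref{lem:epoch}}

Consider the epoch $s$ of the batch with label $J$, and let $t$ be its first stage. Let $\Rf$ and $\Delta$ collect its functions and values, and put
\[
\delta=\theta^s,\qquad r=\theta^{e-1-s}\ge\theta,\qquad\tau=1/(r\theta).
\]
We estimate the two terms on the right side of Lemma~\ref{lem:merge}.

\emph{Step 1: dependence before the discussion.} By \eqref{eq:mono}, \eqref{eq:scale} and (D3),
\[
D_{\mcP_0}(\RY_V^{(t)}|\RL_{t-1})\le H(\Delta|\Rf,\RX_E,\RL)+O(\delta n/\theta).
\]
Given $(\Rf,\RX_E,\RQ,\RX_{\RQ})$, the value $\Delta_{j\ell}$ is determined unless $j\in\RU_\ell$. Since $\theta^{s_0}\le\delta/\theta$, \eqref{eq:mask} gives
\begin{equation}\label{eq:before}
D_{\mcP_0}(\RY_V^{(t)}|\RL_{t-1})\le\delta\sum_\ell\E|\RU_\ell\cap J|+O(\delta n/\theta).
\end{equation}

\emph{Step 2: dependence after the discussion.} Put
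\[
\RA=(\RX_E,\Delta),\qquad\RB=\RX_J,\qquad\RW=(\RL^s,\Rf),\qquad R=I(\RA\wedge\RB|\RW).
\]
The users outside $J$ jointly know $(\RA,\Rf)$. Hence, by \eqref{eq:mono} and \eqref{eq:scale},
\begin{equation}\label{eq:R}
R\le I(\RY_J^{(t+\kappa)}\wedge\RY_{V\setminus J}^{(t+\kappa)}|\RL^s)=O(\delta n).
\end{equation}
The same two bounds for the partition $\{V',\{m\}\}$ give $I(\RX\wedge\Rf|\RL^s)=O(\delta n)$. With \eqref{eq:quiet}, this shows that
\begin{equation}\label{eq:iota}
\iota:=I(\RX\wedge\RW|\RL)=O(r\delta n/\theta).
\end{equation}

Call a pair $(j,\ell)$ with $j\in J$ \emph{locked} for a mask if the mask omits $(j,\ell)$ and also omits $(i,\ell)$ for some $i\in E$. The expected number of pairs locked for $\RQ$ is
\[
M=\sum_\ell\E\big[\,|\RU_\ell\cap J|\,\mathbf 1\{\RU_\ell\not\subseteq J\}\big].
\]
Steps 3 and 4 will show that the dependence in locked pairs survives the epoch:
\begin{equation}\label{eq:after}
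R\ge\delta M-O(\delta n/\theta).
\end{equation}
Substituting \eqref{eq:before}, \eqref{eq:R} and \eqref{eq:after} into Lemma~\ref{lem:merge}, with $I_{t-1}=O(\delta/\theta)$, then proves Lemma~\ref{lem:epoch}.

\emph{Step 3: a grid of copies.} Let $\RB^1=\RB$, and draw $\RB^2,\dots,\RB^r$ independently from the law of $\RB$ given $(\RA,\RW)$. Write $\bar\RB=(\RB^1,\dots,\RB^r)$. Next let $\RA^1=\RA$, and draw $\RA^2,\dots,\RA^r$ independently from the law of $\RA$ given $(\bar\RB,\RW)$. Write $\RA^a=(\RX_E^a,\Delta^a)$ and $\bar\RX_E=(\RX_E^1,\dots,\RX_E^r)$.

The joint law of the copies and $\RW$ is invariant under permutations of either list. Thus every $(\RA^a,\RB^b,\RW)$ has the law of $(\RA,\RB,\RW)$, and so
\begin{equation}\label{eq:grid}
\Rf_{j\ell}(\RX_{E\ell}^a,\RB_{j\ell}^b)=\Delta_{j\ell}^a\qquad\text{for all }a,b,j,\ell.
\end{equation}
Let $\RN_\ell$ count the distinct values of $\RX_{E\ell}^a$ over $a$, and let $\RN_{j\ell}'$ count those of $\RB_{j\ell}^b$ over $b$. By \eqref{eq:grid}, the table $\Rf_{j\ell}$ is constant along each row of an $\RN_\ell\times\RN_{j\ell}'$ grid determined by $(\bar\RX_E,\bar\RB)$. This imposes $\delta\RN_\ell(\RN_{j\ell}'-1)$ independent binary linear constraints. Since $\Rf$ is uniform and independent of $\RL$,
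\begin{equation}\label{eq:lower}
I(\Rf\wedge\bar\RX_E,\bar\RB|\RL)\ge\delta\sum_{j,\ell}\E[\RN_\ell\RN_{j\ell}']-\delta rkn.
\end{equation}

For an upper bound, conditional independence gives $I(\RA\wedge\bar\RB|\RW)\le rR$, and therefore
\begin{align*}
H(\bar\RB|\RW)&\ge rH(\RB|\RA,\RW)=r\,[H(\RB|\RW)-R],\\
H(\bar\RX_E|\bar\RB,\RW)&=rH(\RX_E|\bar\RB,\RW)\ge r\,[H(\RX_E|\RW)-rR].
\end{align*}
Also $H(\bar\RX_E,\bar\RB|\RL)\le rH(\RX_E|\RL)+rH(\RB|\RL)$. As $\RW$ determines $(\RL,\Rf)$, subtraction yields
\begin{equation}\label{eq:upper}
I(\Rf\wedge\bar\RX_E,\bar\RB|\RL)\le2r\iota+(r^2+r)R.
\end{equation}

\emph{Step 4: locked pairs have nearly full grids.} Define $\RQ'=\RQ_E'\cup\RQ_J'$ by
\begin{align*}
\RQ_E'&=\{(i,\ell):i\in E,\ P(\RX_{i\ell}|\bar\RB,\RW)>\tau\},\\
\RQ_J'&=\{(j,\ell):j\in J,\ P(\RX_{j\ell}|\RA,\RW)>\tau\}.
\end{align*}
Let $\RG=(\bar\RB,\RW)$. A mask has at most $mn$ bits of entropy. Given $\RG$, each string indexed by $\RQ_E'$ has at most $1/\tau$ possible values. Hence
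\begin{align*}
H(\RQ_E',\RX_{\RQ_E'}|\RL)
&\le H(\RQ_E',\RX_{\RQ_E'}|\RG)+H(\RQ_E')+I(\RX_E\wedge\RG|\RL)\\
&\le mn\big(2+\log(1/\tau)\big)+\iota+rR.
\end{align*}
The same bound holds for $\RQ_J'$, using $\RG=(\RA,\RW)$. By \eqref{eq:R}, \eqref{eq:iota} and $1/\tau\le r^2$, both bounds are $O(r\delta n)=O(\theta^{e-1}n)$. For large $\theta$, \eqref{eq:stable} therefore gives $\E|\RQ'\setminus\RQ|=O(n/\theta)$. Adding one element to a mask unlocks at most $k$ pairs. So the expected number of pairs locked for $\RQ\cup\RQ'$, and hence for $\RQ'$, is at least $M-O(n/\theta)$.

Suppose that $(j,\ell)$ is locked for $\RQ'$. Then $P(\RX_{E\ell}|\bar\RB,\RW)\le\tau$ and $P(\RX_{j\ell}|\RA,\RW)\le\tau$. By the construction of the copies, the probability that the first inequality holds and another copy repeats $\RX_{E\ell}^1$ is at most $r\tau$. The same is true of the second inequality and $\RB_{j\ell}^1$. By symmetry of the copies,
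\begin{align*}
\E[\RN_\ell\RN_{j\ell}']
&\ge r^2\Pr\big[\text{neither $\RX_{E\ell}^1$ nor $\RB_{j\ell}^1$ is repeated}\big]\\
&\ge r^2\big(\Pr[(j,\ell)\text{ is locked for }\RQ']-2/\theta\big).
\end{align*}
Sum over $(j,\ell)$ and compare \eqref{eq:lower} with \eqref{eq:upper}:
\[
(r^2+r)R\ge\delta r^2\big(M-O(n/\theta)\big)-\delta rkn-2r\iota.
\]
Divide by $r^2$, and use $r\ge\theta$, \eqref{eq:R} and \eqref{eq:iota}. This gives \eqref{eq:after} and completes the proof.\qed

\end{document}
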